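# Proportional multicalibration without a floor: how many risk scores are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional multicalibration (PMC) and differential calibration (DC) control calibration error relative to the outcome rate. Existing constructions assume a floor on that rate, and their number of risk scores grows without bound as the floor is lowered. We ask when a risk scale of fixed size suffices for every population, with no floor. The answer depends on whether the model may add noise. With noise, $\lceil e^{16/\alpha}\rceil$ scores give mean proportional error $\alpha$ on all groups at once, and $2^{\Omega(1/\alpha)}$ scores are necessary. Without noise, a bounded scale exists exactly when the groups have finite VC dimension. DC asks for a guarantee at every score. For that guarantee, we prove that a bounded scale exists exactly when the groups have finite Littlestone dimension, that is, when they can be learned with differential privacy. For $k$ groups the optimal size is $k^{\Theta(1/\alpha)}$, whereas a noiseless model can be forced to reveal all of a patient's group memberships.

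**Data and Code Availability.** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1 Introduction

Clinical risk models often report one of a limited number of scores, each tied to a course of action. A decision maker would like each score to mean the same thing for every patient group. If calibration error is measured additively, as in multicalibration (MC; Hébert-Johnson et al., 2018), a short scale always suffices. Rounding the true risks to multiples of $\alpha$ gives $O(1/\alpha)$ scores that are accurate on every group.

Additive error says little about low-risk patients. La Cava, Lett and Wan (2023) therefore introduced two multiplicative criteria. PMC bounds calibration error as a fraction of the outcome rate. DC bounds the ratio between the outcome rates of two groups that receive the same score. Their algorithm and their geometric binning rely on a floor $\rho$ on the outcome rate. They also observe that DC, although modeled on differential privacy, can be attained without noise.

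With a floor, rounding risks to powers of $1+\alpha$ uses $O(\alpha^{-1}\log(1/\rho))$ scores. Growth with $1/\rho$ looks unavoidable, since no fixed number of values approximates all small risks to within a constant factor. However, calibration constrains only averages. In this work, we ask: *for which collections of groups can the number of scores be bounded independently of the population?*

We answer this for a guarantee on average over scores, as in PMC, and for a guarantee at every score, as in DC. The table shows when a bounded scale exists.

| | Deterministic models | Randomized models |
|---|---|---|
| On average over scores | Finite VC dimension (Theorem 5) | Every collection (Theorem 7) |
| At every score | Finitely many groups (Theorem 6) | Finite Littlestone dimension (Theorem 10) |

The right column contains our main results. The closest earlier bounds we know of are for the multicalibrated partitions of Gopalan et al. (2021, 2022). Their size grows with the logarithm of the range of a density ratio, which here plays the role of $1/\rho$. We determine exactly when that dependence can be removed. Related work is discussed in Appendix A.1, and all proofs are in Appendix A.2.

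## 2 Reconciling Proportional Guarantees with a Finite Scale

### 2.1 Preliminaries

Groups are subsets of a space $\mathcal A$ of attribute values. We assume that the collection $\mathcal C\subseteq 2^{\mathcal A}$ contains $\mathcal A$, is closed under complements, and contains a nonempty proper subset of $\mathcal A$.

A *population* is a finite set $\mathcal X$ of individuals, of any size. Each individual $x$ has an attribute value, a probability $\mu(x)>0$, and a risk $p(x)=P(y=1\mid x)\in(0,1]$. Individuals of risk zero could be given one extra score. We write $x\in S$ when the attribute value of $x$ lies in $S$.

A *model* $R$ assigns a score to each individual, possibly using independent randomness. The *tier* of a score $r$ is the measure $m_r(x)=\mu(x)P(R=r\mid x)$. A model therefore amounts to a decomposition $\mu=\sum_r m_r$, in which we discard empty tiers. For a measure $m$, we write $|m|$ for its mass and $pm$ for the measure $p(x)m(x)$. Its *outcome rate* is $|pm|/|m|$. A *category* is an event $\{x\in S,\ R=r\}$.

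We use four standard parameters of $\mathcal C$.

- The *VC dimension* $d$ is the largest size of a set on which the groups induce every subset.
- The *dual VC dimension* $d^*$ is the largest number of groups for which all membership patterns occur. One has $d<2^{d^*+1}$ and $d^*<2^{d+1}$ (Assouad, 1983).
- The *Littlestone dimension* $\ell$ is the largest depth of a complete binary tree, with attribute values at its internal nodes, in which every root-to-leaf path is the membership pattern of some group.
- The number of *atoms* is the number of distinct patterns of membership in all groups.

### 2.2 Measuring Proportional Error

We recall the criteria of La Cava et al. in the form that we use.

**Definition 1 ($\alpha$-PMC).** A model is $\alpha$-PMC on a group $S$ if
$$\big|\mathbb E[y\mid R=r,x\in S]-r\big|\le\alpha\,\mathbb E[y\mid R=r,x\in S]$$
outside a set of exempt categories of total probability at most $\alpha\mu(S)$.

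We exempt whole categories, as their discretized definition and their algorithm do. Their continuous definition is weaker, because it may exempt an arbitrary part of $S$.

**Definition 2 ($(\varepsilon,\gamma)$-DC).** A model is $(\varepsilon,\gamma)$-DC if
$$\mathbb E[y\mid R=r,x\in S]\le e^{\varepsilon}\,\mathbb E[y\mid R=r,x\in S']$$
for every score $r$ and all $S,S'\in\mathcal C$ that each make up at least a fraction $\gamma$ of its tier.

The original definition has no minimum share $\gamma$. Without one, even singleton groups rule out a bounded scale, because any two individuals sharing a score must have risks within a factor $e^\varepsilon$.

Both criteria can be expressed through one quantity. For a nonzero measure $m$, let
$$\Delta(m,S)=\left|\frac{m(S)}{|m|}-\frac{(pm)(S)}{|pm|}\right|,\qquad \Delta(m)=\max_{S\in\mathcal C}\Delta(m,S).$$
This compares a group's share of a tier with its share of the tier's positive outcomes. If $r$ is the outcome rate of $m_r$, then
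$$\Delta(m_r,S)=P(x\in S\mid R=r)\,\frac{\big|\mathbb E[y\mid R=r,x\in S]-r\big|}{r}.\tag{1}$$

**Definition 3 (Mean and maximum error).** The *mean error* of a model is $\max_{S\in\mathcal C}\sum_r|m_r|\Delta(m_r,S)$. Its *maximum error* is $\max_r\Delta(m_r)$.

Merging tiers with equal outcome rates increases neither error, by the triangle inequality. When bounding these errors, we may therefore take each score to be the outcome rate of its tier.

**Proposition 4.** Let $0<\alpha<1$ and $0<\gamma\le 1/2$.

(a) Mean error at most $\alpha^2\gamma/2$ implies $\alpha$-PMC on all groups of probability at least $\gamma$. Conversely, $\alpha$-PMC on these groups implies mean error at most $4\alpha+\gamma$.

(b) Maximum error at most $\alpha<\gamma$ implies $\big(\ln\frac{\gamma+\alpha}{\gamma-\alpha},\gamma\big)$-DC. Conversely, $(\varepsilon,\gamma)$-DC implies maximum error at most $1-e^{-\varepsilon}$.

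Let $N_{\rm mean}(\mathcal C,\alpha)$ be the least $K$ such that every population has a model with at most $K$ scores and mean error at most $\alpha$. Define $N_{\max}$ likewise. A superscript "det" restricts to deterministic models. Each of these numbers may be infinite.

### 2.3 Without noise, the groups dictate the size of the scale

Let $H_2$ denote binary entropy.

**Theorem 5.** For every $\mathcal C$ and $0<\alpha<1/2$,
$$2^{(1-H_2(\alpha))d^*}\le N^{\rm det}_{\rm mean}(\mathcal C,\alpha)\le(1/\alpha)^{O(d^*)}.$$
In particular, this number is finite exactly when the VC dimension is finite.

Thus the floor can be removed from PMC for familiar collections such as intervals and halfspaces. A guarantee at every score is much more demanding.

**Theorem 6.** For every $0\le\alpha<1$, $N^{\rm det}_{\max}(\mathcal C,\alpha)$ equals the number of atoms of $\mathcal C$.

On the populations in the proof, any deterministic model with the required guarantee gives different scores to different atoms. Its score then discloses the patient's full intersectional identity.

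## 3 Randomized Risk Scales

### 3.1 One bounded scale serves all groups on average

For a measure $\mu$, its *$n$ slices* are obtained by sorting individuals by risk and cutting into measures $\mu_1,\dots,\mu_n$ of equal mass. When a risk value straddles a cut, all individuals with that value are divided in the same proportions.

> **Algorithm 1: RankNoise**
>
> **Input:** a population and an integer $n\ge2$.
>
> 1. Form the $n$ slices of $\mu$, and let $r_j$ be the largest risk in slice $j$.
> 2. Given $x$, draw a slice index $i$ with probability $\mu_i(x)/\mu(x)$.
> 3. If $p(x)=r_j$ for some $j$, assign $x$ to the first such tier $j$.
> 4. Otherwise, assign $x$ to tier $j\in\{1,\dots,n\}$ with probability proportional to
> $$\frac{1}{|1-p(x)/r_j|\cdot|j-i+\tfrac12|}.$$
> 5. Report the outcome rate of the assigned tier.

**Theorem 7.** On every population, RankNoise has mean error at most $16/\ln n$ with respect to all subsets of $\mathcal X$. Moreover, for every $\mathcal C$ and $0<\alpha<1$,
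$$\min\{d/2,\ 2^{1/(16\alpha)-1}\}\le N_{\rm mean}(\mathcal C,\alpha)\le\lceil e^{16/\alpha}\rceil.$$

The algorithm never inspects the groups. The first factor in step 4 cancels the individual's relative error at score $r_j$. The errors of a group then form a discrete Hilbert transform of a sequence indexed by slices. That transform is bounded on $\ell^2$, while normalizing the probabilities divides the sequence by about $\ln n$.

**Comparison to Multicalibration.** For a collection of infinite VC dimension, additive error $\alpha$ is attainable with $O(1/\alpha)$ scores. Mean proportional error $\alpha$ takes $2^{\Theta(1/\alpha)}$ scores with noise, and no bounded number suffices without noise.

### 3.2 Calibrating every score

The error of RankNoise may be concentrated in a few tiers, which depend on the group. We now identify the obstruction to controlling every tier. Write $\|u-v\|_{\mathcal C}=\sup_{S\in\mathcal C}|u(S)-v(S)|$.

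**Definition 8 (James sequence).** Finitely supported distributions $v_1,\dots,v_n$ on $\mathcal A$ form an *$\eta$-James sequence* if, for every $1\le j<n$,
$$\|u-v\|_{\mathcal C}>\eta\quad\text{for all }u\in\operatorname{conv}(v_1,\dots,v_j),\ v\in\operatorname{conv}(v_{j+1},\dots,v_n).$$
Let $J(\eta)$ be the supremum of the lengths of such sequences. Let $J_0(\eta)$ be the same supremum for sequences of point masses.

This condition comes from the characterization of super-reflexive Banach spaces by James (1972).

**Theorem 9.** For every $\mathcal C$ and $0<\alpha<1$,
$$J_0(\alpha)\le N_{\max}(\mathcal C,\alpha)\le O\big(J(\alpha/8)^3\,\alpha^{-3}\log(2/\alpha)\big).$$

Estimating these lengths gives the following.

**Theorem 10.** Let $0<\alpha<1$.

(a) If $\ell=\infty$, then $N_{\max}(\mathcal C,\alpha)=\infty$. Otherwise, $N_{\max}(\mathcal C,\alpha)\le2^{O(\ell/\alpha^2)}$.

(b) If $|\mathcal C|\le k$, then $N_{\max}(\mathcal C,\alpha)\le k^{O(1/\alpha)}$.

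(c) If $\alpha\le1/4$ and $k\ge16\alpha^{-8}$, some collection of at most $k$ groups has $N_{\max}(\mathcal C,\alpha)\ge k^{1/(32\alpha)}$.

For example, suppose each group is defined by the value of one of $b$ binary attributes. A deterministic scale needs $2^b$ scores in the worst case. A randomized scale needs only polynomially many in $b$ when $\alpha$ is fixed. On the other hand, the groups "older than $t$", for real $t$, admit no bounded scale even with noise.

**Comparison to Differential Privacy.** A class is PAC learnable with approximate differential privacy exactly when its Littlestone dimension is finite (Alon et al., 2019; Bun et al., 2020). The analogy behind the name of DC therefore becomes an equivalence.

**Corollary 11.** Fix $\varepsilon>0$ and $0<\gamma\le1/2$. The following are equivalent:

1. There is a $K$ such that every population has an $(\varepsilon,\gamma)$-DC model with at most $K$ scores.
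2. $\mathcal C$ is PAC learnable with approximate differential privacy.

For deterministic models, statement 1 holds exactly when $\mathcal C$ is finite.

### 3.3 Post-processing an existing model

Both randomized constructions can also shorten the scale of a model that already has small maximum error.

**Corollary 12.** Suppose $R_0$ has maximum error at most $\alpha_0$. Some randomized function of its score has mean error at most $\alpha_0+\alpha$ and at most $\lceil e^{16/\alpha}\rceil$ values. Some randomized function of its score has maximum error at most $\alpha_0+\alpha$ and a number of values satisfying the upper bounds of Theorems 9 and 10.

## 4 Discussion and Conclusion

We have determined when the criteria of La Cava et al. can be met on a scale of bounded size without a floor. Noise is unnecessary when the number of scores is unrestricted, as they observe. When that number must be bounded, noise strictly enlarges the family of collections that can be protected, under both criteria.

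These results concern which scales exist. They assume access to the risks or to a suitably calibrated model, and they do not remove the statistical cost of observing rare outcomes. The lower bounds use extremely small risks, and Theorem 7 improves on geometric rounding only when $\rho$ is doubly exponentially small in $1/\alpha$. The randomized scales also mix patients of very different risks, so their scores need not be multiplicatively accurate for individuals.

One quantitative gap remains in Theorem 10. Since $\ell\le\log_2|\mathcal C|$, the worst-case size for large Littlestone dimension lies between $2^{\Omega(\ell/\alpha)}$ and $2^{O(\ell/\alpha^2)}$. We do not determine the power of $\alpha$.

## Appendix A

### A.1 Related Work

**Multicalibrated partitions.** Gopalan et al. (2021) call a partition multicalibrated for two distributions if each group has nearly the same conditional probability under both, on every part. For $\mu$ and the normalization of $p\mu$, this is our maximum error for deterministic models. Their algorithm meets a relaxation with two exceptional parts, each small under one of the distributions. Such a part can contain most of the population if it contains few positive outcomes. Gopalan et al. (2022) use an averaged condition, with a number of parts polynomial in $1/\alpha$ and in the logarithm of the range of the density ratio.

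**Coarse scores and randomization.** Corbett-Davies and Goel (2018) explain why discretizing a score can destroy calibration by group. Benger and Ligett (2026) study classification under sufficiency from group-calibrated scores. Collina et al. (2026) and Noarov and Roth (2026) study the sample complexity of additive MC for randomized and deterministic models. The latter paper discusses separating heavy from light individuals in order to remove randomness, a device we use in Theorem 5.

**Sources of the techniques.** Finite Littlestone dimension removes exceptional pairs from graph regularity (Malliaris and Shelah, 2014), which suggested Theorem 10(a). The difficulty here is to control every tier under two measures whose ratio is unbounded. The function $G$ used for this is a Peetre $K$-functional, and its greedy subdivision resembles the discretizing sequences of interpolation theory (Brudnyi and Krugljak, 1991). The idea of averaging over scales appears in Drucker (2013). The link between the Hilbert kernel and the logarithmic cost of triangular truncation is classical (Kwapień and Pełczyński, 1970). The proof of Theorem 10 adapts binary search over noisy thresholds, as in Alon et al. (2019), and prefix fingerprinting, as in Nisan (1993).

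### A.2 Proofs for Theorems in the Main Text

Besides textbook tools (the minimax theorem, Fano's inequality, symmetrization, and the lemmas of Sauer and Massart), we use the following published results.

**(F1)** The operator $(Tz)_j=\sum_i z_i/(j-i+\frac12)$ has norm $\pi$ on $\ell^2(\mathbb Z)$. For $q\ge2$, convolution with the kernel $1/n$, $n\neq 0$, has norm $\pi\cot(\pi/(2q))\le2q$ on $\ell^q(\mathbb Z)$. See Bañuelos and Kwaśnicki (2019, Section 1) for both facts. The two kernels differ by a sequence of $\ell^1$ norm 4, so $\|T\|_{q\to q}\le4q$.

**(F2)** For any probability measure, a $\delta$-separated family of sets of VC dimension $d$ has at most $e(d+1)(2e/\delta)^d$ members (Haussler, 1995).

**(F3)** Label the internal nodes of a complete binary tree of depth $h$ by attribute values. Let uniform signs $\sigma_1,\dots,\sigma_h$ select a path with labels $a_1,\dots,a_h$. Then $\mathbb E\sup_{S\in\mathcal C}\sum_t\sigma_t1_S(a_t)=O(\sqrt{\ell h})$ (Alon et al., 2021).

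**(F4)** If $\ell=\infty$, then for every $n$ there are values $a_1,\dots,a_n$ and groups $S_1,\dots,S_n$ with $a_i\in S_j$ exactly when $i\le j$ (Shelah and Hodges; see Alon et al., 2019, Theorem 3).

**Lemma 13.** Let $m$ be a nonzero measure.

(i) For any $s>0$, put $e(S)=m(S)-(pm)(S)/s$. Then $|m|\Delta(m,S)\le\max\{|e(S)|,|e(S^c)|\}$.

(ii) If $g\ge0$, $|g|\le\eta|m|$ and $|pg|\le\eta|pm|$, then $\Delta(m+g)\le\Delta(m)+2\eta$.

*Proof.* For (i), let $\theta=(pm)(S)/|pm|$. Then $m(S)-\theta|m|=(1-\theta)e(S)-\theta e(S^c)$. For (ii), adding $g$ moves each of the two normalized measures by at most $\eta$ in total variation. ∎

#### Proof of Proposition 4

(a) Suppose a category has outcome rate $q$ and $|q-r|>\alpha q$. Then $r\le q+|q-r|<2|q-r|/\alpha$. By (1), such categories of $S$ have total probability at most $(2/\alpha)(\alpha^2\gamma/2)\le\alpha\mu(S)$.

For the converse, fix $S$ and regard all categories of a group of probability below $\gamma$ as exempt. In each tier, choose $S^*\in\{S,S^c\}$ with positive share and outcome rate $q^*$ at most the tier's rate $q$. Then
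$$\Delta(m_r,S)=P(x\in S^*\mid R=r)\,(1-q^*/q).$$
If the categories of $S^*$ and $\mathcal A$ are both nonexempt, then $q^*/q\ge\frac{1-\alpha}{1+\alpha}\ge1-2\alpha$. These tiers contribute at most $2\alpha$. Tiers exempt for $\mathcal A$ contribute at most $\alpha$. The exempt categories of $S$ and $S^c$ contribute at most $\alpha+\gamma$.

(b) By (1), a group with share at least $\gamma$ has outcome rate between $(1-\alpha/\gamma)r$ and $(1+\alpha/\gamma)r$. Conversely, since $\Delta(m_r,S)=\Delta(m_r,S^c)$, we may assume that $S$ has share at least $1/2$. Comparing $S$ with $\mathcal A$ shows that the two shares in $\Delta(m_r,S)$ are within a factor $e^\varepsilon$. Both lie in $[0,1]$, so they differ by at most $1-e^{-\varepsilon}$. ∎

#### Proof of Theorem 5

*Lower bound.* Take groups $S_1,\dots,S_b$ realizing all $2^b$ membership patterns. Use one individual per pattern, with equal probabilities and distinct risks $M^{-1},M^{-2},\dots$, where $M$ is large.

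In a deterministic model with $K$ tiers, let $\tau(x)$ be the highest-risk member of the tier of $x$. This member accounts for at least a fraction $1-1/M$ of the tier's positive outcomes. Mean error at most $\alpha$ therefore gives
$$P\big[1_{S_i}(x)\ne1_{S_i}(\tau(x))\big]\le\alpha+1/M\quad\text{for every }i.$$
By Fano's inequality in each coordinate,
$$\log_2K\ge I(x;\tau(x))\ge b\big(1-H_2(\alpha+1/M)\big).$$
Let $M\to\infty$.

*Upper bound.* Put $\eta=\alpha/2$ and $Q=e(d^*+1)(4e/\eta)^{d^*}$. Given a partition of a set $Y\subseteq\mathcal X$, draw $x$ from $\mu$ conditioned on $Y$. Then draw $x'$ from $p\mu$ conditioned on the cell of $x$. Summing over cells $E$,
$$\sum_E\mu(E)\,\Delta(\mu|_E,S)\le\mu(Y)\,P[1_S(x)\ne1_S(x')].\tag{2}$$

Let $\pi$ be any finitely supported distribution on groups. Apply (F2) to the dual family with $\delta=\eta/2$. It follows that $Y$ has a partition into at most $Q$ cells in which any two members of a cell are separated by $S\sim\pi$ with probability at most $\eta$. There are finitely many partitions of $Y$ and finitely many traces of groups on $Y$. By minimax, there is a random partition into at most $Q$ cells under which each fixed group separates $(x,x')$ with probability at most $\eta$.

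Let $L$ be a positive integer. Give each individual of probability at least $1/L$ its own tier. Divide the others greedily into at most $L+1$ blocks of masses $w_t<2/L$, so that $\sum_tw_t^2\le2/L$. Partition the blocks independently as above, and let $(x_t,x_t')$ be the associated independent pairs. By (2) and Jensen's inequality, the expected mean error is at most
$$\mathbb E\max_S\sum_tw_t\,1[1_S(x_t)\ne1_S(x'_t)].$$
By Sauer's lemma, the groups induce at most $(2L+3)^d$ patterns on the sampled points. Symmetrization and Massart's lemma bound the last expression by
$$\eta+2\sqrt{4d\ln(2L+3)/L}.$$
This is at most $\alpha$ for some $L=O(d\alpha^{-2}\log(2d/\alpha))$. Fix partitions attaining that bound. They give at most $L+(L+1)Q$ tiers, which is $(1/\alpha)^{O(d^*)}$ because $d<2^{d^*+1}$. ∎

#### Proof of Theorem 6

Using one tier per atom gives zero error. Conversely, take individuals $x_1,\dots,x_n$ in distinct atoms and set
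$$\mu(x_i)\propto M^{-i},\qquad p(x_i)=M^{2(i-n)}.\tag{3}$$
Then $p(x_i)\mu(x_i)\propto M^i$. In a deterministic tier, the first member has at least a fraction $1-1/M$ of the mass. The last member has at least that fraction of the positive outcomes. If these members differ, some group separates them, and the error is at least $1-2/M$. For large $M$ this exceeds $\alpha$, so $n$ tiers are required. ∎

#### Proof of Theorem 7

*Upper bound.* Let $\mathcal X'$ be the set of individuals whose risk equals none of the $r_j$. For $x\in\mathcal X'$ in slice $i$, we have $p(x)<r_j$ when $j\ge i$ and $p(x)>r_j$ when $j<i$. Hence $1-p(x)/r_j$ and $j-i+\frac12$ have the same sign. The normalizing constant in step 4 satisfies
$$W_i(x)\ge\sum_{j=i}^n\frac1{j-i+1/2}\ge\ln\big(2(n-i)+3\big).$$

Fix $S\subseteq\mathcal X$. Let $m_j$ be tier $j$, and put $e_j(S)=\sum_{x\in S}m_j(x)(1-p(x)/r_j)$. Individuals outside $\mathcal X'$ contribute zero. For the others, the factor $1-p(x)/r_j$ cancels, leaving
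$$e_j(S)=\sum_{i=1}^n\frac{z_i}{j-i+1/2},\qquad z_i=\sum_{x\in S\cap\mathcal X'}\frac{\mu_i(x)}{W_i(x)}\le\frac1{n\ln(2(n-i)+3)}.$$
By Cauchy–Schwarz and (F1),
$$\sum_j|e_j(S)|\le\pi\sqrt n\,\|z\|_2\le\pi\left(\frac1n\sum_{t=0}^{n-1}\frac1{\ln^2(2t+3)}\right)^{1/2}.$$
At most $\sqrt n/2$ terms have $2t+3<\sqrt n$, and each of these is below 1. Every other term is at most $4/\ln^2n$. Since $\ln^2n\le(16/e^2)\sqrt n$, the average is at most $5.1/\ln^2n$. Thus $\sum_j|e_j(S)|\le8/\ln n$.

The same bound holds for $S^c$. Lemma 13(i) now gives $\sum_j|m_j|\Delta(m_j,S)\le16/\ln n$.

*Lower bound.* Take $n$ individuals shattered by $\mathcal C$, with equal probabilities and risks $4^{-1},\dots,4^{-n}$. Suppose a model has mean error at most $\alpha$ and $K\le n/2$ tiers, with outcome rates $r_1<\dots<r_K$. Put $e(j,x)=m_j(x)(1-p(x)/r_j)$.

Each row of $e$ sums to zero. Every function $f:\mathcal X\to\{-1,0,1\}$ is a difference of two group indicators, so
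$$\sum_j\Big|\sum_xf(x)e(j,x)\Big|\le2\alpha.\tag{4}$$

For each $j$, at most one individual has $|1-p(x)/r_j|<1/2$. At least half of the individuals therefore have $|1-p(x)/r_j|\ge1/2$ for all $j$. This gives $\sum_{j,x}|e(j,x)|\ge1/4$, so the positive entries sum to at least $1/8$. With $c(x)=|\{j:r_j\le p(x)\}|$, this says
$$\sum_{j,x}1[c(x)<j]\,e(j,x)\ge1/8.\tag{5}$$

Write the integers $0,\dots,K$ with $b=\lfloor\log_2K\rfloor+1$ binary digits, most significant first. Give each binary string $w$ an independent uniform sign $\sigma(w)$. Splitting according to the first differing digit,
$$1[c<j]=\sum_{t=1}^b\mathbb E\Big[\sigma(c_{<t})1[c_t=0]\cdot\sigma(j_{<t})1[j_t=1]\Big].$$
By (4), each value of $t$ contributes at most $2\alpha$ to the left side of (5). Hence $b\ge1/(16\alpha)$ and $K\ge2^{1/(16\alpha)-1}$. ∎

#### Proof of Theorem 9

We identify a distribution on individuals with its image on $\mathcal A$ when applying Definition 8.

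*Lower bound.* Put the population (3) on an $\alpha$-James sequence of $n$ point masses. Suppose a model has $K<n$ tiers. Each individual sends at least a fraction $1/K$ of its mass to some tier. Hence two individuals $x_i,x_{i'}$ with $i<i'$ do so for the same tier $m$.

The distribution $m/|m|$ has mass at most $n/(M-1)$ on indices above $i$. The distribution $pm/|pm|$ has mass at most $n/(M-1)$ on indices up to $i$. So the two convex hulls at cut $i$ are within distance $\Delta(m)+2n/(M-1)$. By compactness, their distance exceeds $\alpha$ by a positive amount independent of $M$. For large $M$, it follows that $\Delta(m)>\alpha$.

*Upper bound.* Put $\eta=\alpha/8$ and assume $J=J(\eta)$ is finite. Set
$$c=\frac{\eta}{J+1},\qquad\kappa=\frac{c\eta}2.$$
Call a nonzero measure $m$ *good* if $\Delta(m)\le4\eta$. Steps 1–3 apply to any nonzero measure $\mu$ on $\mathcal X$ and any positive function $p$. Inequalities between measures are pointwise.

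**Step 1: there is a good $m\le\mu$ with $|m|\ge c|\mu|$.**

The $J+1$ normalized slices of $\mu$ do not form an $\eta$-James sequence. So there are a cut $j$, a mixture $u$ of the first $j$ normalized slices, and a mixture $v$ of the others, with $\|u-v\|_{\mathcal C}\le\eta$. Let $s$ be the largest risk in slice $j$. Then $u$ is supported on $\{p\le s\}$ and $v$ on $\{p\ge s\}$. Define
$$m_0=\frac{u+v}{\max\{\eta,\,|1-p/s|\}}.$$
The denominator is at most 1 on the support of $u$, so $|m_0|\ge1$.

We have $(1-p/s)m_0=\phi\cdot(u-v)$, where $0\le\phi\le1$ and $\phi=1$ outside $E=\{|1-p/s|<\eta\}$. For every group $S$, it follows that
$$|m_0(S)-(pm_0)(S)/s|\le\eta+(u+v)(E)=\eta+\eta\,m_0(E)\le2\eta|m_0|.$$
By Lemma 13(i), $m_0$ is good. Since $u+v\le(J+1)\mu/|\mu|$, the measure $m=c|\mu|m_0$ is as required.

Goodness is unchanged when $(m,p)$ is replaced by $(pm,1/p)$. Applying the same argument to $(p\mu,1/p)$ therefore also gives a good $m\le\mu$ with $|pm|\ge c|p\mu|$.

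**Step 2: a large good measure at each risk level.** Define
$$G(t)=\sum_x\mu(x)\min\{p(x),t\},\qquad F(t)=G(t)/t.$$
The function $G$ is nondecreasing and $F$ is nonincreasing. Also,
$$\mu(p\ge t)\le F(t),\qquad(p\mu)(p\le t)\le G(t).\tag{6}$$
We claim that for every $s>0$ there is a good $m\le\mu$ with
$$|m|\ge cF(s)/2,\qquad|pm|\ge cG(s)/2.\tag{7}$$

Write $G(s)=s\,\mu(p>s)+(p\mu)(p\le s)$. If the first term is at least $G(s)/2$, apply Step 1 to $\mu$ restricted to $\{p>s\}$, and use $|pm|\ge s|m|$. Otherwise, apply the second form of Step 1 on $\{p\le s\}$, and use $|m|\ge|pm|/s$.

**Step 3: at most $J$ tiers use a fixed fraction of every individual.**

Call a pair $s\le t$ *covered* if some good $m\le\mu$ has $|m|\ge\kappa F(s)$ and $|pm|\ge\kappa G(t)$. By (7), every pair $(s,s)$ is covered.

Among the risk values in the support of $\mu$, let $t_1$ be the smallest. Let $t_{i+1}$ be the smallest value $t>t_i$ for which $(t_i,t)$ is not covered. Stop at $t_n$ when there is no such value. We show that $n\le J$.

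Suppose $n>J$, and consider the distributions
$$V_i=\frac{\min\{p,t_i\}\,\mu}{G(t_i)},\qquad i=1,\dots,J+1.$$
They satisfy $V_i\le\mu/F(t_i)$ and $V_i\le p\mu/G(t_i)$. By the definition of $J$, there are a cut $j$ and mixtures $u$ of $V_1,\dots,V_j$ and $v$ of $V_{j+1},\dots,V_{J+1}$ with $\|u-v\|_{\mathcal C}\le\eta$. Put
$$a=F(t_j),\qquad b=G(t_{j+1}),\qquad s=b/a,\qquad\theta=F(s)/a=G(s)/b.$$
The monotonicity of $F$ and $G$ gives $au\le\mu$ and $bv\le p\mu$.

If $\theta\ge\eta$, the measure in (7) covers $(t_j,t_{j+1})$, a contradiction.

If $\theta<\eta$, define
$$m=au\,1[p\le s]+(bv/p)\,1[p>s],$$
so that $m\le\mu$. The measures $m/a$ and $u$ agree on $\{p\le s\}$. Both are bounded by $\mu/a$, so by (6) each has mass at most $\theta$ elsewhere. Likewise, $pm/b$ and $v$ agree on $\{p>s\}$, and each has mass at most $\theta$ elsewhere. Consequently $|m|\ge(1-\eta)a$ and $|pm|\ge(1-\eta)b$, and for every group $S$,
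$$|m(S)-(pm)(S)/s|=a\,\big|m(S)/a-(pm)(S)/b\big|\le3\eta a.$$
Lemma 13(i) gives $\Delta(m)\le3\eta/(1-\eta)\le4\eta$. So $m$ covers $(t_j,t_{j+1})$, again a contradiction. This proves $n\le J$.

Let $E_i=\{t_i\le p<t_{i+1}\}$ within the support of $\mu$, where $t_{n+1}=\infty$. If $t$ is the largest risk in $E_i$, then $(t_i,t)$ is covered by some $m_i$. Set
$$m_i'=\frac{m_i+\eta\kappa\,\mu|_{E_i}}{J+1}.$$
By (6), $\kappa\mu(E_i)\le|m_i|$ and $\kappa(p\mu)(E_i)\le|pm_i|$. Lemma 13(ii) then gives $\Delta(m_i')\le6\eta$. Since the $E_i$ partition the support,
$$\beta\mu\le\sum_im_i'\le\mu,\qquad\text{where }\beta=\frac{\eta\kappa}{J+1}=\frac{\eta^3}{2(J+1)^2}.$$

**Step 4: exhausting the population.**

Subtract these tiers from $\mu$ and apply Step 3 to the remainder. After at most $\lceil\beta^{-1}\ln(2/\eta)\rceil$ rounds, the sum $\bar m$ of all tiers satisfies $(1-\eta/2)\mu\le\bar m\le\mu$.

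Multiply every tier pointwise by $\mu/\bar m$, which lies in $[1,1+\eta]$. The tiers now sum to $\mu$. By Lemma 13(ii), each has error at most $8\eta=\alpha$. Their number is at most
$$J\lceil\beta^{-1}\ln(2/\eta)\rceil=O\big(J^3\alpha^{-3}\log(2/\alpha)\big).\qquad∎$$

#### Proof of Theorem 10

By Theorem 9, it suffices to estimate $J$ and $J_0$.

(a) If $\ell=\infty$, then (F4) gives $J_0(\alpha)=\infty$ for every $\alpha<1$.

Suppose $\ell$ is finite, and let $v_1,\dots,v_n$ be an $\eta$-James sequence. By minimax and closure under complements, each cut $j$ has a distribution $\pi_j$ on groups for which $f_j(i)=\mathbb E_{S\sim\pi_j}v_i(S)$ satisfies
$$f_j(i')-f_j(i)>\eta\qquad(i\le j<i').$$
Choose a multiple $\theta_j\in[0,1]$ of $\eta/2$ such that $f_j(i)\le\theta_j-\eta/4$ for $i\le j$, and $f_j(i)\ge\theta_j+\eta/4$ for $i>j$. At least $(n-1)\eta/3$ cuts share one value $\theta$.

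Take any $2^h$ of these cuts, and place them in increasing order at the leaves of a complete binary tree. Label each internal node by $v_i$, where $i$ is one more than the largest cut in its left subtree. Let $\sigma_t=1$ denote a step to the left and $\sigma_t=-1$ a step to the right. On the path to leaf $j$, with labels $v_{i_1},\dots,v_{i_h}$,
$$\sum_t\sigma_t\big(f_j(i_t)-\theta\big)\ge h\eta/4.$$
Averaging over paths gives $\mathbb E\sup_S\sum_t\sigma_tv_{i_t}(S)\ge h\eta/4$.

Replace each label by an independent sample from it. Jensen's inequality and (F3) show that $h\eta/4=O(\sqrt{\ell h})$. Hence $h=O(\ell/\eta^2)$, and $J(\eta)\le2^{O(\ell/\eta^2)}$.

(b) Let $v_1,\dots,v_n$ be an $\eta$-James sequence with $n\ge2$. For $1\le j\le n/2$, separate the positive and negative coefficients in
$$T_S(j)=\sum_{i=1}^n\frac{v_i(S)}{j-i+1/2}=Q_j\,u(S)-P_j\,v(S).$$
Here $u$ and $v$ are mixtures of the distributions on the two sides of cut $j$, and they do not depend on $S$. Moreover, $P_j\ge\ln(2(n-j)+1)\ge\ln n$. The identity
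$$P_j\big(u(S)-v(S)\big)=(1-u(S))\,T_S(j)-u(S)\,T_{S^c}(j)$$
shows that $\max_S|T_S(j)|>\eta\ln n$.

There are at least $n/3$ such cuts. Summing $q$th powers over cuts and groups and applying (F1),
$$(n/3)(\eta\ln n)^q\le k(4q)^qn.$$
Take $q=\ln(4k)\ge2$. Then $\eta\ln n\le4eq$, so $J(\eta)\le(4k)^{11/\eta}$.

(c) Let $h=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$, and choose a prime $P\in[k^{1/4}/2,\,k^{1/4}]$. Then $P\ge\alpha^{-2}\ge4h^2$. Order $\mathcal A=\{0,\dots,P-1\}^h$ lexicographically. For $1\le t\le h$ and $z,c,b\in\{0,\dots,P-1\}$, define
$$S_{t,z,c,b}=\Big\{a:\ \sum_{s<t}a_sz^{s-1}\equiv c\pmod P,\quad a_t>b\Big\}.$$
With complements, $\mathcal A$ and $\emptyset$, there are at most $2hP^3+2\le P^4\le k$ groups.

Consider the cut just after a string $g$. Choose $t$ and $z$ uniformly, and take the group with $c\equiv\sum_{s<t}g_sz^{s-1}$ and $b=g_t$.

- If $a>g$, then $a$ belongs to this group whenever $t$ is the first position where $a$ and $g$ differ. This has probability $1/h$.
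- If $a\le g$ and $a_t>g_t$, then the prefixes before $t$ differ. Their polynomials agree for at most $h$ values of $z$. So $a$ belongs to the group with probability at most $h/P\le1/(4h)$.

The convex hulls on the two sides of every cut are therefore at distance at least $3/(4h)>\alpha$. Thus $J_0(\alpha)\ge P^h\ge k^{1/(32\alpha)}$. ∎

#### Proof of Corollary 11

By Proposition 4(b), maximum error at most $\gamma\tanh(\varepsilon/2)$ implies $(\varepsilon,\gamma)$-DC. In turn, $(\varepsilon,\gamma)$-DC implies maximum error at most $1-e^{-\varepsilon}<1$. Theorem 10(a) therefore shows that statement 1 is equivalent to $\ell<\infty$. This is equivalent to statement 2 by Alon et al. (2019) and Bun et al. (2020). The deterministic claim follows from Theorem 6, since $\mathcal C$ is finite exactly when it has finitely many atoms. ∎

#### Proof of Corollary 12

Take the scores of $R_0$ to be the outcome rates of its tiers $m_r$. Form a population of pairs $(x,r)$ with probability $m_r(x)$, the attributes of $x$, and risk $r$. Apply Theorem 7 or Theorem 9 to this population.

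In both constructions, the density of each tier with respect to the population is a function of risk alone. We thus obtain assignment probabilities $w(j\mid r)$. For a new tier $j$, define weights $\lambda_r\propto w(j\mid r)\,|m_r|\,r$ that sum to 1.

In the auxiliary population, the share of $S$ among the positive outcomes of tier $j$ is $\sum_r\lambda_r\,m_r(S)/|m_r|$. Under the true risks, it is $\sum_r\lambda_r\,(pm_r)(S)/|pm_r|$. These differ by at most $\alpha_0$. The mass of tier $j$ and the share of $S$ in it are the same in both populations. Hence each error increases by at most $\alpha_0$. ∎
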